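\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Av}{\mathsf{M}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Astala's Exponent in Optimal Liquidation and the Sharp Oscillation
Condition for Degenerate Backward SPDEs with Sobolev Cost Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
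\maketitle

\begin{abstract}
Optimal liquidation with quadratic costs leads to a degenerate backward SPDE with singular terminal condition. Horst, Qiu and Zhang proved an $L^p$ gradient estimate for it under a condition that ties $p$ to the oscillation of the impact coefficient $\eta$ near maturity. We find the exact relation between these two quantities for cost coefficients whose gradients are only in (weighted) $L^p$. Let the factor process have bounded Lipschitz coefficients, let $\eta$, $1/\eta$ and the risk coefficient be bounded, and let $\kappa\le\eta\le\Lambda$ near maturity. The gradient estimate holds if $\Lambda/\kappa<p^2$. For every ratio $\Lambda/\kappa>1$ with $\Lambda/\kappa\ge p^2$ it can fail, with random coefficients in dimension one and with deterministic coefficients in each dimension $d\ge p+1$. The threshold comes from a sharp tail bound: the optimal trading rate lies in weak $L^{2K/(K-1)}$, where $K=\sqrt{\Lambda/\kappa}$. This is Astala's exponent for planar elliptic equations.
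\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H15, 35K65, 91G80

{\bf Keywords:} portfolio liquidation, degenerate backward SPDE, singular terminal value, gradient estimate, higher integrability, Bellman function.

\section{Introduction}

Fix a horizon $T>0$ and a filtered probability space satisfying the usual conditions. On it, let $W$ be an $m$-dimensional Brownian motion, and let $\pi$ be an independent Poisson random measure whose characteristic measure $\mu$, on a Borel set $\cZ\subset\bR^l$, has finite mass $\bar\mu\ge0$. We write $(\sF_t)$ for the augmented filtration of $W$, $\sP$ for its predictable $\sigma$-algebra, and $E_t=E[\,\cdot\,|\sF_t]$. Given $(t,x,y)\in[0,T)\times\bR\times\bR^d$, we consider the problem of minimizing
\begin{equation}\label{cost}
E_t\int_t^T\Big(\eta_s(y_s)|\xi_s|^2+\lambda_s(y_s)|x_s|^2
+\int_\cZ\gamma_s(y_s,z)|\rho_s(z)|^2\,\mu(dz)\Big)ds
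\end{equation}
over square integrable controls $(\xi,\rho)$, predictable for the full filtration, subject to
\begin{equation}\label{state}
\left\{\begin{aligned}
x_s&=x-\int_t^s\xi_r\,dr-\int_t^s\!\!\int_\cZ\rho_r(z)\,\pi(dz,dr),\qquad x_T=0,\\
y_s&=y_s^{t,y}=y+\int_t^sb_r(y_r)\,dr+\int_t^s\sigma_r(y_r)\,dW_r .
\end{aligned}\right.
\end{equation}
In financial terms, an inventory $x$ has to be sold by time $T$, at rate $\xi$ on an exchange and through orders $\rho$ in a dark pool. The price impact $\eta$ and the other costs are driven by a factor $y$. The minimal cost has the form $u_t(y)x^2$. Formally, $u$ and a second random field $\psi$ solve the backward stochastic partial differential equation (BSPDE)
\begin{equation}\label{bspde}
\left\{\begin{aligned}
-du_t&=\Big[\cL_tu_t+\tr(D\psi_t\sigma_t^*)+\lambda_t-\frac{u_t^2}{\eta_t}
-\int_\cZ\frac{u_t^2}{\gamma_t+u_t}\,d\mu\Big]dt-\psi_t\,dW_t,\\
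u_T&=+\infty,
\end{aligned}\right.
\end{equation}
where $\cL_t=\frac12\tr(\sigma_t\sigma_t^*D^2)+b_t^*D$.

Ankirchner, Jeanblanc and Kruse \cite{AJK} and Kruse and Popier \cite{KP} solved such problems by means of singular BSDEs. Graewe, Horst and Qiu \cite{GHQ} treated a super-parabolic version of \eqref{bspde}, in which the diffusion supplies spatial regularity. Equation \eqref{bspde} itself is degenerate, so $u$ has to inherit its regularity from the coefficients. Horst, Qiu and Zhang \cite{HQZ} proved an $L^p$ estimate for $Du$, $2\le p<p_0$, for coefficients with bounded derivatives. They assumed that $\kappa\le\eta\le\Lambda$ near $T$, with
\begin{equation}\label{H3}
\frac\kappa\Lambda\ge1-\frac1{2p_0}.
\end{equation}
This is their Condition (H.3). Later derivative estimates are due to Horst, Xia and Zhou \cite{HXZ} and to Cacitti-Holland, Denis and Popier \cite{CDP}. They rest on an expansion $u_t\sim\eta_t/(T-t)$ that goes back to Graewe, Horst and S\'er\'e \cite{GHS}, and they require the impact to be an It\^o process with controlled drift. This rules out persistent oscillation near $T$.

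Condition \eqref{H3} couples the size of a zeroth-order coefficient to a Lebesgue exponent. No such coupling occurs when the terminal value is finite. We ask whether the singular equation really has one: \emph{for which $p$ and $\Lambda/\kappa$ does $u$ have a gradient in $L^p$ whenever the cost coefficients do?} For bounded Lipschitz $b,\sigma$ and bounded $\eta,1/\eta,\lambda$, and for $\kappa<\Lambda$, the answer is
\begin{equation}\label{threshold}
\Lambda/\kappa<p^2 .
\end{equation}
So a coupling exists, but the admissible oscillation grows with $p$, whereas in \eqref{H3} it shrinks. The critical ratio for the energy space $p=2$ is $4$. When \eqref{threshold} is violated, even with equality, we construct random one-dimensional examples in which $u$ is not of bounded variation. In dimensions $d\ge p+1$ we also construct deterministic examples with $Du\notin L^p_{loc}$.

The threshold reflects a property of the control problem that is of independent interest. Put $K=\sqrt{\Lambda/\kappa}$. We show that the optimal trading rate lies in weak $L^{2K/(K-1)}(\Omega\times[t,T])$, with no regularity assumption on the cost coefficients, and that it need not lie in $L^{2K/(K-1)}$. We are not aware of an earlier sharp integrability result for optimal liquidation rates. Since the sensitivity of the value to $\eta$ is the squared trading rate, and the exponent conjugate to $K/(K-1)$ is $K$, this leads to \eqref{threshold}.

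The same exponent governs the gradient of solutions to $\operatorname{div}(\eta\nabla w)=0$ in the plane. There the upper bound is due to Astala \cite{As} and Leonetti and Nesi \cite{LN}. Sharpness for scalar $\eta$ was shown with staircase laminates by Faraco \cite{Fa} and by Astala, Faraco and Sz\'ekelyhidi \cite{AFS}. Ba\~nuelos and Os\c ekowski \cite{BO} proved inequalities of Astala type for martingales. We use none of these theorems, but we borrow two ideas from that circle. Our upper bound follows Burkholder's method of special functions \cite{Bu}, and our extremal model can be viewed as a staircase laminate unfolded in time.

Section 2 fixes notation and states the results. The tail bound is proved in Section 3, and the gradient estimate and the solvability of \eqref{bspde} in Section 4. Section 5 contains the counterexamples. Background on singular BSDEs, stochastic flows and degenerate BSPDEs is collected in an appendix.

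\section{Preliminaries and Main Results}

\subsection{Notation}

Sobolev spaces on $\bR^d$ are denoted by $H^{1,p}$ and $H^{1,p}_{loc}$. As in \cite{HQZ}, we use a weight $\theta(y)=(1+|y|^2)^{-k_0}$ with $k_0>d$. For random fields $f(y)$ and $f_s(y)$ we put
\[
\|f\|_p^p=E\int_{\bR^d}|f|^p\,\theta\,dy,\qquad
[f]_{t,p}^p=\frac1{T-t}\int_t^T\|f_s\|_p^p\,ds .
\]
Unweighted Lebesgue norms are written $\|\cdot\|_{L^p}$. The conditional mean of a process $f$ over the remaining trading period is
\[
\Av_t[f]=\frac1{T-t}\,E_t\int_t^Tf_s\,ds .
\]
To allow $\gamma=+\infty$, we set $g=1/(1+\gamma)\in[0,1]$. We call $c=(\eta,\lambda,g)$ the \emph{cost field} and write
\[
|c|=|\eta|+|\lambda|+\int_\cZ|g|\,d\mu,\qquad
|Dc|=|D\eta|+|D\lambda|+\int_\cZ|Dg|\,d\mu .
\]
The condition $[Dc]_{0,p}<\infty$ includes the existence of these derivatives in $y$ in the weak sense. The nonlinearity in \eqref{bspde} is
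\[
F(r;c)=\lambda-\frac{r^2}\eta-\int_\cZ\frac{g\,r^2}{1-g+gr}\,d\mu,\qquad r>0 .
\]

\subsection{Assumptions and main results}

We use the notion of solution from \cite{HQZ}.

\begin{defn}\label{def}
A pair of predictable random fields $(u,\psi)$ solves \eqref{bspde} if, for each $\tau<T$, it belongs to $L^2(\Omega\times[0,\tau];H^{1,2}_{loc}\times L^2_{loc})$ and satisfies the equation on $[0,\tau]$ when tested against functions in $C_c^\infty(\bR^d)$, and if $u_t(y)\to\infty$ as $t\uparrow T$ for a.e.\ $(\omega,y)$.
\end{defn}

\begin{ass}
All coefficients are measurable for $\sP\otimes\cB(\bR^d)$, or $\sP\otimes\cB(\bR^d\times\cZ)$ in the case of $\gamma$. There are constants $L\ge1$, $T_0\in[0,T)$ and $0<\kappa<\Lambda$ such that:
\begin{itemize}
\item[(A.1)] $b$ and $\sigma$ are bounded by $L$ and $L$-Lipschitz in $y$;
\item[(A.2)] $1/L\le\eta\le L$, $\ 0\le\lambda\le L$ and $0\le\gamma\le\infty$;
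\item[(A.3)] $\kappa\le\eta_t\le\Lambda$ for $t\in[T_0,T)$.
\end{itemize}
\end{ass}

Condition (A.3) adds no restriction to (A.2). It only names the bounds on $\eta$ near maturity. Throughout,
\[
K=\sqrt{\Lambda/\kappa},\qquad q=\frac{2K}{K-1}>2 .
\]
Unless stated otherwise, $C$ is a positive constant that depends only on $d,m,k_0,T,T_0,L,\kappa,\Lambda,\bar\mu$ and the exponents involved. It may change from line to line. By Lemma \ref{lem-bsde}, the problem \eqref{cost}--\eqref{state} has a unique optimal rate $\xi^*$, and its value is $u_t(y)x^2$ with $C^{-1}\le(T-t)u_t(y)\le C$.

Our first result compares $\xi^*$ with the constant rate $x/(T-t)$.

\begin{thm}\label{thm-tail}
Assume (A.1)--(A.3). For every initial condition $(t,x,y)$ and every $\ell>0$,
\[
\Av_t\big[1_{\{|\xi^*|>\ell|x|/(T-t)\}}\big]\le C\,\ell^{-q}\quad\text{a.s.}
\]
\end{thm}

\begin{thm}\label{thm-grad}
Assume (A.1)--(A.3) and $[Dc]_{0,p}<\infty$ for some $p\in[1,\infty)$.
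\begin{itemize}
\item[i)] If $p>K$, then for each $t<T$ we have $u_t\in H^{1,p}_{loc}$ a.s., and
\begin{equation}\label{grad}
\|Du_t\|_p\le\frac{C}{T-t}\,[Dc]_{t,p}.
\end{equation}
\item[ii)] If $p\le K$, then for all $r>K$, $t<T$ and $|h|\le1$,
\[
\|u_t(\cdot+h)-u_t\|_r\le\frac C{T-t}\,\big(|h|\,[Dc]_{t,p}\big)^{p/r}.
\]
\item[iii)] Let $p>K$ and $p\ge2$. Suppose also that $b$ is $C^1$ and $\sigma$ is $C^2$ in $y$, with uniformly bounded derivatives. Then a version of $u$ is the first component of a solution to \eqref{bspde}.
\end{itemize}
\end{thm}

Part ii) says that for $p\le K$ the value function keeps fractional derivatives of every order below $p/K$. The next theorem shows that none of the numbers $q$, $K$ and $p/K$ can be improved.

\begin{thm}\label{thm-sharp}
Let $0<\kappa<\Lambda$ and $1\le p\le K$. There are models with $b=0$, $\lambda=0$, $\mu=0$, with $\sigma$ a bounded deterministic function of time, and with $\kappa\le\eta\le\Lambda$, that have the following properties.
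\begin{itemize}
\item[i)] $d=1$, $\eta$ is deterministic, and for $t=0$, $x=1$ and every $y$,
\[
E\int_0^T1_{\{\xi_s^*>\ell\}}\,ds\ge C^{-1}\ell^{-q}\quad\text{for all }\ell\ge1 .
\]
In particular, $E\int_0^T|\xi^*_s|^q\,ds=\infty$.
\item[ii)] $d$ is any given integer with $d\ge p+1$, $\eta$ is deterministic and $[D\eta]_{0,p}<\infty$, but $u_0\notin H^{1,p}_{loc}$.
\item[iii)] $d=1$, $\sigma=0$, $\eta$ is random and $[D\eta]_{0,p}<\infty$, but $u_0\notin BV_{loc}(\bR)$. If $p<K$, one can arrange that, along a sequence $h\downarrow0$,
\begin{equation}\label{frac}
\int_0^2|u_0(y+h)-u_0(y)|\,dy\ge C^{-1}h^{p/K}|\log h|^{-2}.
\end{equation}
\end{itemize}
In each case $\eta$ is smooth in space, and each of its spatial derivatives is bounded on $\Omega\times[0,\tau]\times\bR^d$ for every $\tau<T$.
\end{thm}

\begin{rmk}
Condition \eqref{H3} is what a pathwise argument requires. The lower bound on $u$ gives $|\xi_s^*|\le C|x|(T-s)^{\kappa/\Lambda-1}$ for $t=0$. The square of this bound is in $L^p(0,T)$ for all $p<p_0$ exactly when \eqref{H3} holds. Theorem \ref{thm-tail} improves on this because the worst paths are rare. The trader postpones sales at high impact only if the impact is likely to fall.
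\end{rmk}

\begin{rmk}
The threshold concerns Sobolev coefficients. If $Dc$ is bounded, then $p$ can be taken arbitrarily large in Theorem \ref{thm-grad}, and the ratio $\Lambda/\kappa$ is unrestricted. We do not discuss uniqueness for \eqref{bspde}. We also leave open whether deterministic counterexamples exist when $d<p+1$.
\end{rmk}

\section{Higher integrability of the optimal trading rate}

In this section the factor plays no role. A \emph{cost process} is a triple $c=(\eta,\lambda,g)$ that satisfies (A.2) and (A.3) and does not depend on $y$. The example to keep in mind is $c_s(y_s^{t,y})$, with $y^{t,y}_s=y$ for $s\le t$. Define
\[
H_s=\int_s^Te^{\bar\mu(T-r)}dr,\qquad G_s=\int_s^Te^{-\bar\mu(T-r)}dr=e^{-\bar\mu(T-s)}H_s .
\]
Both functions are comparable to $T-s$, and
\begin{equation}\label{GH}
H'=-1-\bar\mu H,\qquad G'=-G/H .
\end{equation}
Lemma \ref{lem-bsde} associates with each cost process a solution of
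\begin{equation}\label{bsde}
-dY_s=F(Y_s;c_s)\,ds-Z_s\,dW_s,\qquad s<T,
\end{equation}
that satisfies
\begin{equation}\label{bounds}
C^{-1}\le(T-s)Y_s\le C\ \text{ on }[0,T),\qquad H_sY_s\ge\kappa\ \text{ on }[T_0,T).
\end{equation}
For $t\le s<T$ put
\begin{equation}\label{XV}
X_{t,s}=\exp\Big(-\int_t^s\frac{Y_r}{\eta_r}\,dr\Big),\qquad V_{t,s}=\frac{T-t}{T-s}\,X_{t,s}.
\end{equation}
The same lemma gives $|\xi_s^*|\le C|x|V_{t,s}/(T-t)$. Theorem \ref{thm-tail} therefore follows from the next proposition.

\begin{prop}\label{prop-tail}
For every cost process, $t<T$ and $\ell>0$, we have $\Av_t[1_{\{V_{t,\cdot}>\ell\}}]\le C\ell^{-q}$. In particular, $\Av_t[V_{t,\cdot}^r]\le C$ for $0<r<q$.
\end{prop}

The value of $q$ comes from the following algebraic fact.

\begin{lem}\label{lem-alg}
For $A\in\bR$ and $\eta\in[\kappa,\Lambda]$ let
\[
w=1-A/\eta,\qquad B_r=w\big((r-1)A-r\kappa\big)-(A-\kappa).
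\]
Then $B_q\le0$ and $B_2\le-\kappa w^2$.
\end{lem}

\begin{proof}
Since $B_q$ is affine in $1/\eta$, it suffices to check the two endpoints. At $\eta=\kappa$ we have $B_q=-(q-1)(A-\kappa)^2/\kappa$. At $\eta=\Lambda=K^2\kappa$, the identity $q-2+q/K^2=2(q-1)/K$ gives
\[
B_q=-\frac{q-1}\Lambda A^2+\Big(q-2+\frac q{K^2}\Big)A-(q-1)\kappa
=-\frac{q-1}\Lambda(A-K\kappa)^2 .
\]
Finally, $B_2=-\kappa+2\kappa A/\eta-A^2/\eta\le-\kappa w^2$, because $1/\eta\ge\kappa/\eta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-tail}]
Suppose first that $t\ge T_0$. On $[t,T)$ let
\[
A_s=H_sY_s\ge\kappa,\qquad R_s=X_{t,s}/G_s,\qquad w_s=1-A_s/\eta_s .
\]
From \eqref{GH}, \eqref{bsde} and the inequality $-F(r;c)\le r^2/\eta+\bar\mu r$ we obtain
\[
dR=\frac{Rw}H\,ds,\qquad dA\le-\frac{Aw}H\,ds+HZ\,dW,
\]
where the inequality refers to the drift. Hence, for every $r$,
\begin{equation}\label{drift}
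\text{the drift of }G R^r(A-\kappa)\text{ is at most }\frac GH\,R^rB_r .
\end{equation}
Fix a level $a\ge R_t=1/G_t$ and consider the nonnegative process
\[
\Phi=G\,(A-\kappa)\,R^2(R\wedge a)^{q-2}+\frac\kappa2\,a^{q-2}\,G\,\big((R-a)^+\big)^2 .
\]
The paths of $R$ are absolutely continuous, and $R'=0$ a.e.\ on $\{R=a\}$. We may therefore compute the drift of $\Phi$ separately on $\{R\le a\}$ and on $\{R>a\}$. On the first set it is nonpositive, by \eqref{drift} with $r=q$ and Lemma \ref{lem-alg}. On the second set, \eqref{drift} with $r=2$ and Lemma \ref{lem-alg} bound it by
\[
\kappa a^{q-2}\frac GH\Big(-R^2w^2-\frac12(R-a)^2+(R-a)Rw\Big)
\le-\frac\kappa4\,a^{q-2}\,\frac GH\,(R-a)^2 .
\]
On each interval $[t,\tau]$ with $\tau<T$ the process $R$ is bounded, so the stochastic integral in $d\Phi$ is a martingale. Use $\Phi_\tau\ge0$ and $G/H\ge e^{-\bar\mu T}$, and let $\tau\uparrow T$. This gives
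\[
\frac\kappa4\,e^{-\bar\mu T}a^{q-2}\,E_t\int_t^T\big((R_s-a)^+\big)^2ds\le\Phi_t=(A_t-\kappa)\,G_t^{1-q}.
\]
Taking $a=\ell/G_t$ with $\ell\ge1$, we get
\[
E_t\int_t^T1_{\{G_tR_s>2\ell\}}\,ds\le C\,G_t\,\ell^{-q}.
\]
Since $G_tR_s$ is comparable to $V_{t,s}$, this proves the claim for large $\ell$. For bounded $\ell$ the claim is trivial.

If $t<T_0$, then $V_{t,s}\le C$ for $s\le T_0$ and $V_{t,s}\le CV_{T_0,s}$ for $s\ge T_0$. The claim follows by conditioning on $\sF_{T_0}$.
\end{proof}

\section{Gradient estimate and existence of a solution to BSPDE \eqref{bspde}}

In this section we prove Theorem \ref{thm-grad}. The first step is to turn Proposition \ref{prop-tail} into a stability estimate.

\begin{prop}\label{prop-stab}
Let $Y$ and $\tilde Y$ correspond to cost processes $c$ and $\tilde c$. For every $p>K$ and $t<T$,
\[
(T-t)\,|Y_t-\tilde Y_t|\le C\,\Av_t\big[|c-\tilde c|^p\big]^{1/p}.
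\]
\end{prop}

\begin{proof}
The function $F(\cdot\,;c)$ is concave, and $\partial_rF(r;c)\le-2r/\eta$. The derivative of $gr^2/(1-g+gr)$ in $g$ equals $r^2/(1-g+gr)^2$, which is at most $1\vee r^2$. Hence $|F(r;c)-F(r;\tilde c)|\le C(1+r^2)|c-\tilde c|$. Together with \eqref{bounds}, these facts give
\[
F(Y_s;c_s)-F(\tilde Y_s;\tilde c_s)\le\frac{C|c_s-\tilde c_s|}{(T-s)^2}+a_s(Y_s-\tilde Y_s),
\qquad a_s=\partial_rF(\tilde Y_s;\tilde c_s).
\]
The process $a$ is bounded on $[t,\tau]$ for each $\tau<T$, and $\exp\int_t^sa_r\,dr\le\tilde X_{t,s}^2$. We apply It\^o's formula to $(Y_s-\tilde Y_s)\exp\int_t^sa_r\,dr$ and use $Y_\tau-\tilde Y_\tau\le C/(T-\tau)$. The result is
\[
Y_t-\tilde Y_t\le\frac C{(T-t)^2}\,E_t\Big[(T-\tau)\tilde V_{t,\tau}^2+\int_t^\tau|c_s-\tilde c_s|\,\tilde V_{t,s}^2\,ds\Big].
\]
Since $\int_t^TE\tilde V_{t,s}^2\,ds<\infty$, the first term tends to zero in $L^1$ along some sequence $\tau\uparrow T$. Thus
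\[
(T-t)(Y_t-\tilde Y_t)\le C\,\Av_t\big[|c-\tilde c|\,\tilde V_{t,\cdot}^2\big].
\]
The condition $p>K$ is equivalent to $2p/(p-1)<q$. H\"older's inequality and Proposition \ref{prop-tail} now give the required upper bound on $Y_t-\tilde Y_t$. Exchanging $c$ and $\tilde c$ gives the lower bound.
\end{proof}

Let $Y^{t,y}$ correspond to the cost process $c_s(y_s^{t,y})$, so that $u_t(y)=Y_t^{t,y}$. The construction in Lemma \ref{lem-bsde} preserves measurability in parameters, and we fix a $\sP\otimes\cB(\bR^d)$-measurable version of $u$. Jensen's inequality in time and Lemma \ref{lem-flow} show that, for every random field $f$,
\begin{equation}\label{flow}
\big\|\Av_t\big[|f_\cdot(y_\cdot^{t,y})|^r\big]^{1/r}\big\|_p\le C\,[f]_{t,p}\qquad\text{if }1\le r<p .
\end{equation}
The norm on the left is taken in $(\omega,y)$.

\begin{proof}[Proof of Theorem \ref{thm-grad}]
For $\varepsilon\in(0,1]$, let $c^\varepsilon$ be the standard mollification of $c$ in $y$ at scale $\varepsilon$. It satisfies (A.2) and (A.3), and we denote its value function by $u^\varepsilon$. We have $|Dc^\varepsilon|\le C/\varepsilon$ and $|D^2c^\varepsilon|\le C/\varepsilon^2$. Since $\theta(y+h)\le C\theta(y)$ for $|h|\le1$, we also have
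\begin{equation}\label{moll}
[Dc^\varepsilon]_{t,p}\le C[Dc]_{t,p},\qquad[c-c^\varepsilon]_{t,p}\le C\varepsilon\,[Dc]_{t,p}.
\end{equation}
We claim that for every $r>K$,
\begin{equation}\label{two}
(T-t)\|u_t-u_t^\varepsilon\|_r\le C[c-c^\varepsilon]_{t,r},\qquad
(T-t)\|Du_t^\varepsilon\|_r\le C[Dc^\varepsilon]_{t,r}.
\end{equation}
Choose $K<r_1<r_2<r$. The first estimate follows from Proposition \ref{prop-stab}, with exponent $r_1$, and \eqref{flow}. For the second, put $\Delta_s=y_s^{t,y+h}-y_s^{t,y}$. By (A.1), $E_t|\Delta_s|^n\le C_n|h|^n$ for all $n\geq1$. By Taylor's formula,
\[
|c_s^\varepsilon(y_s^{t,y+h})-c_s^\varepsilon(y_s^{t,y})|
\le|Dc_s^\varepsilon(y_s^{t,y})|\,|\Delta_s|+C\varepsilon^{-2}|\Delta_s|^2 .
\]
Proposition \ref{prop-stab}, again with exponent $r_1$, and H\"older's inequality yield
\[
(T-t)|u_t^\varepsilon(y+h)-u_t^\varepsilon(y)|
\le C|h|\,\Av_t\big[|Dc_\cdot^\varepsilon(y_\cdot^{t,y})|^{r_2}\big]^{1/r_2}+C\varepsilon^{-2}|h|^2 .
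\]
Take the norm $\|\cdot\|_r$, apply \eqref{flow}, divide by $|h|$ and let $h\to0$. Since $r>1$, the difference quotients have weak limit points, and \eqref{two} follows.

i) Take $r=p$ in \eqref{two} and use \eqref{moll}. Then $u_t^\varepsilon\to u_t$ in $\|\cdot\|_p$, and $Du_t^\varepsilon$ satisfies \eqref{grad} uniformly in $\varepsilon$. Weak compactness proves the assertion.

ii) By \eqref{moll} and the bounds $|c-c^\varepsilon|+\varepsilon|Dc^\varepsilon|\le C$,
\[
[c-c^\varepsilon]_{t,r}+\varepsilon\,[Dc^\varepsilon]_{t,r}\le C\big(\varepsilon\,[Dc]_{t,p}\big)^{p/r}.
\]
Moreover, $\|u_t(\cdot+h)-u_t\|_r\le C\|u_t-u_t^\varepsilon\|_r+C|h|\,\|Du_t^\varepsilon\|_r$. Now apply \eqref{two} with $\varepsilon=|h|$.

iii) Fix $\tau<T$. Constants may now depend on $\tau$ and on the bound for $D^2\sigma$. By \eqref{bounds}, all the processes $Y$ take values on $[0,\tau]$ in one compact subinterval of $(0,\infty)$. Let $\varpi:\bR\to(0,\infty)$ be smooth, equal to the identity on that interval, and constant near $\pm\infty$. Theorem \ref{thm-DZ} applies to
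\[
\varrho=\theta\,\sigma^*D(1/\theta),\qquad
f(t,y,v)=\theta\,\cL_t(1/\theta)\,v+\theta\,F\big(\varpi(v/\theta);c_t^\varepsilon(y)\big),\qquad
\Theta=\theta u_\tau^\varepsilon .
\]
The condition on $\Theta$ holds by \eqref{two}. Let $(v^\varepsilon,\zeta^\varepsilon)$ be the solution.

We first show that $v^\varepsilon=\theta u^\varepsilon$. By the representation in Theorem \ref{thm-DZ} and It\^o's formula, $(v_s^\varepsilon/\theta)(y_s^{t,y})$ solves on $[t,\tau]$ the BSDE with Lipschitz driver $F(\varpi(\cdot);c_s^\varepsilon(y_s^{t,y}))$ and terminal value $u_\tau^\varepsilon(y_\tau^{t,y})$. The process $Y^{t,y}$ associated with $c^\varepsilon$ has the same driver. It also has the same terminal value. Indeed, $c^\varepsilon$ is Lipschitz in $y$, so Proposition \ref{prop-stab} gives
\[
|Y_\tau^{t,y}-u_\tau^\varepsilon(y')|\le C_\varepsilon|y_\tau^{t,y}-y'|,\qquad
|u_\tau^\varepsilon(y'')-u_\tau^\varepsilon(y')|\le C_\varepsilon|y''-y'|
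\]
a.s., for all rational $y',y''$. Thus $Y_\tau^{t,y}=u_\tau^\varepsilon(y_\tau^{t,y})$ for the continuous version of $u^\varepsilon_\tau$. Uniqueness for Lipschitz BSDEs gives $v^\varepsilon=\theta u^\varepsilon$. By the product rule, $(u^\varepsilon,\zeta^\varepsilon/\theta)$ satisfies the equation in \eqref{bspde} on $[0,\tau]$, with cost field $c^\varepsilon$.

It remains to let $\varepsilon\to0$. Since $p\ge2$, \eqref{moll} and \eqref{two} bound $v^\varepsilon$ in $L^2(\Omega\times[0,\tau];H^{1,2})$. The $dt$-term in $-dv^\varepsilon$ is the sum of $\operatorname{div}(\frac12\sigma\sigma^*Dv^\varepsilon+\sigma\zeta^\varepsilon)$ and a function bounded by $C(|Dv^\varepsilon|+|\zeta^\varepsilon|+\theta)$. It\^o's formula for the squared $L^2$ norm therefore gives
\[
E\int_0^\tau\|\zeta_s^\varepsilon\|_{L^2}^2\,ds\le C+C\,E\int_0^\tau\|v_s^\varepsilon\|_{H^{1,2}}
\big(1+\|v_s^\varepsilon\|_{H^{1,2}}+\|\zeta_s^\varepsilon\|_{L^2}\big)ds .
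\]
So $\zeta^\varepsilon$ is bounded in $L^2$. Along a subsequence, $(v^\varepsilon,\zeta^\varepsilon)$ converges weakly to a pair $(\theta u,\theta\psi)$. The linear terms in the tested equation, including the stochastic integral, converge weakly. The nonlinear term converges because $(u^\varepsilon,c^\varepsilon)\to(u,c)$ boundedly and in measure. The limiting equation provides a version of $\theta u$ that is continuous in $L^2$. The fields $\psi$ obtained for different $\tau$ agree, by uniqueness of the martingale part. Finally, the terminal condition follows from \eqref{bounds}.
\end{proof}

\section{Sharpness of the exponents}

In this section we prove Theorem \ref{thm-sharp}. By scaling we may assume $T=1$, $\kappa=1$ and $\Lambda=K^2$. We take $b=0$, $\lambda=0$, $\mu=0$ and $T_0=0$, and we use a single component of the Brownian motion, still called $W$. As there is no dark pool, the letter $z$ is free to denote a scalar factor.

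The construction is guided by the following picture. Let the impact equal $K^2$ until a uniformly distributed random time, and $1$ afterwards. Until that time the optimal inventory is $(1-t)^{1/K}$. The rate is then of order at least $(1-t)^{1/K-1}$ on a subset of $\Omega\times[0,1]$ of measure $(1-t)^2$, which is a tail of order $q$. Such a jump cannot come as a surprise in a Brownian filtration. We imitate it on a grid, with errors small enough to reach the endpoint exponent.

\subsection{A factor model with the extremal tail}

For $n\ge1$ let
\[
t_n=1-1/n,\qquad J_n=[t_n,t_{n+1}),\qquad\varepsilon_n=2^{-n-3}.
\]
Let $\nu$ be the standard Cauchy distribution. Starting from $\delta_0=1$, we make the following choices for $n=1,2,\dots$ in turn.

First, choose $s_n\in(0,1]$ so small that the event
\[
O_n=\Big\{s_n\sup_{t\in J_n}|W_t-W_{t_n}|\le2^{-n}\min_{k<n}\delta_k\Big\}
\]
has probability at least $1-\varepsilon_n$.

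Second, take two disjoint closed arcs in $\bR/\mathbb Z$ whose lengths exceed $\frac1{n+1}$ and $\frac n{n+1}-\varepsilon_n$, respectively. Let $S_n^0,S_n^1\subset\bR$ be their preimages under $z\mapsto Mz\bmod1$. For large $M$ we have, for all $z\in\bR$,
\begin{equation}\label{arcs}
\bP\big(z+s_n(W_{t_{n+1}}-W_{t_n})\in S_n^0\big)\ge\frac1{n+1},\qquad
\bP\big(z+s_n(W_{t_{n+1}}-W_{t_n})\in S_n^1\big)\ge\frac n{n+1}-\varepsilon_n,
\end{equation}
and also
\begin{equation}\label{nu}
\nu\big(\bR\setminus(S_1^0\cup\dots\cup S_n^0)\big)\le\frac1{n+1}.
\end{equation}
Here \eqref{arcs} holds because a Gaussian density of large variance, wrapped around the circle, is uniformly close to $1$. Estimate \eqref{nu} follows by induction, because $1_{S_n^0}$ converges weak-$*$ to the length of its arc as $M\to\infty$. Fix such an $M$.

Third, choose $\delta_n>0$ and a smooth periodic function $\chi_n:\bR\to[0,1]$ that equals $i$ within distance $\delta_n$ of $S_n^i$, for $i=0,1$.

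For $t\in J_n$ we now define
\[
\sigma_t=s_n,\qquad\Pi_n=\chi_1\cdots\chi_{n-1},\qquad\bar\eta_t(z)=1+(K^2-1)\Pi_n(z),
\]
with $\Pi_1=1$. Let $z_t=z+\int_0^t\sigma_s\,dW_s$, for an arbitrary starting point $z$. By the choice of $s_n$,
\begin{equation}\label{freeze}
|z_t-z_{t_{k+1}}|\le\delta_k\ \text{ for }t\in[t_{k+1},t_{n+1}],\quad\text{on }O_{k+1}\cap\dots\cap O_n .
\end{equation}
Consider the events
\[
\Omega_n=\bigcap_{1\le k<n}\big(O_k\cap\{z_{t_{k+1}}\in S_k^1\}\big)\in\sF_{t_n}.
\]
By \eqref{arcs}, the conditional probability of the $k$th event in this intersection, given $\sF_{t_k}$, lies between $\frac k{k+1}(1-4\varepsilon_k)$ and $\frac k{k+1}$. Since $\sum_k4\varepsilon_k=\frac12$, this and \eqref{freeze} give
\begin{equation}\label{Omega}
\frac1{2n}\le\bP(\Omega_n)\le\frac1n,\qquad
\bar\eta_t(z_t)=K^2\ \text{ on }\Omega_{n+1}\times[0,t_{n+1}).
\end{equation}

\begin{lem}\label{lem-lower}
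Let $2\le N\le\infty$, and put $t_\infty=1$. Let $\eta$ be a predictable process with $1\le\eta_t\le\bar\eta_t(z_t)$ for all $t$, and $\eta_t=\bar\eta_t(z_t)$ for $t<t_N$. Then the optimal rate for $x=1$ at time $0$ satisfies
\begin{equation}\label{rate}
\xi^*\ge C^{-1}n^{1-1/K}\quad\text{on }\Omega_{n+1}\times J_n,\qquad n<N .
\end{equation}
Suppose further that $\tilde\eta$ is predictable with $1\le\tilde\eta\le\eta$, and that $\eta-\tilde\eta\ge(K^2-1)a_n$ on $\Omega_{n+1}\times J_n$ for some numbers $a_n\ge0$, $n<N$. Then the corresponding values satisfy
\begin{equation}\label{gain}
Y_0-\tilde Y_0\ge C^{-1}\sum_{n<N}a_n\,n^{-1-2/K}.
\end{equation}
The constant $C$ depends only on $K$.
\end{lem}

\begin{proof}
We bound $Y_t$ from above by the cost of an explicit strategy. Fix $t\in J_n$. Let $k^*$ be the first index $k\ge n+1$ with $z_{t_{k+1}}\in S_k^0$, and consider the stopping time $\tau=t_{k^*+1}$. For $s\in J_j$ with $s\ge t$, \eqref{arcs} gives
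\[
\bP(\tau>s\,|\,\sF_t)\le\frac{n+1}j\le\Big(1+\frac3n\Big)\frac{1-s}{1-t}.
\]
Thus $U=(1-\tau)/(1-t)$ satisfies $\bP(U<w\,|\,\sF_t)\le(1+3/n)w$ for $0<w\le1$. In particular, $\tau<1$ a.s.

Hold the inventory $((1-s)/(1-t))^{1/K}$ for $s\in[t,\tau]$, and sell the remainder at a constant rate. If the impact were $K^2$ before $\tau$ and $1$ afterwards, this would cost $\Psi(U)/(1-t)$, where
\[
\Psi(w)=\int_w^1v^{2/K-2}\,dv+w^{2/K-1}.
\]
The actual impact never exceeds $K^2$. On $\{k^*=k\}$ it equals $1$ after $\tau$ if all the events $O_j$, $j>k$, occur, because then $\chi_k(z_s)=0$ for $s\ge\tau$ by \eqref{freeze}. These events are independent of $\sF_{t_{k+1}}$, and the probability that one of them fails is at most $2^{-n}$. Hence
\[
(1-t)Y_t\le(1+K^22^{-n})\,E_t\Psi(U).
\]
Since $\Psi(1)=1$ and $-\Psi'(w)=(2-2/K)w^{2/K-2}$,
\[
E_t\Psi(U)\le1+\Big(1+\frac3n\Big)\Big(2-\frac2K\Big)\int_0^1w^{2/K-1}\,dw=K+\frac{3(K-1)}n .
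\]
As $1/n\le2(1-t)$, we conclude that $Y_t\le K/(1-t)+C$ for all $t<1$.

For $n<N$, this bound and \eqref{Omega} give $X_{0,t}\ge C^{-1}(1-t)^{1/K}$ on $\Omega_{n+1}\times J_n$. On this set $\xi_t^*=Y_tX_{0,t}/K^2$, and $Y_t\ge1/(1-t)$ by \eqref{bounds}. This proves \eqref{rate}.

Using $\xi^*$ as a competitor in the problem with impact $\tilde\eta$, we obtain
\[
Y_0-\tilde Y_0\ge E\int_0^1(\eta_t-\tilde\eta_t)|\xi_t^*|^2\,dt .
\]
The set $\Omega_{n+1}\times J_n$ has measure at least $1/(8n^3)$, so \eqref{gain} follows from \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp} i)]
Apply \eqref{rate} with $N=\infty$. It shows that $\xi^*\ge C^{-1}n^{1-1/K}$ on $\bigcup_{j\ge n}\Omega_{j+1}\times J_j$. This set has measure at least $1/(16n^2)$, and $q(1-1/K)=2$.
\end{proof}

\subsection{Loss of regularity}

We now perturb $\bar\eta$ by functions that oscillate rapidly in additional variables $y\in\bR^k$, in which there is no diffusion. Fix a smooth function $\varphi:\bR^k\to[0,1]$ that has compact support in $\{|y|<1\}$ and equals $1$ on $\{|y|\le1/2\}$. Let $U$ be an open interval or annulus. A \emph{comb} of height $a$ in $U$ is a finite sum
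\[
f(y)=a\sum_i\varphi\big((y-y_i)/h\big),
\]
where the balls $\{|y-y_i|<h\}$ are disjoint, lie in $U$, and fill at least a fixed proportion of $U$ that depends only on $k$. We need two facts about combs.

First, $\|Df\|_{L^p}$ is comparable to $|U|^{1/p}a/h$. By taking $h$ small, we can therefore prescribe $\|Df\|_{L^p}$ and make the height as small as we wish.

Second, let $w\in H^{1,p}(U)$ vanish wherever $f$ does, and let $w\ge\beta f$ for some $\beta>0$. Poincar\'e's inequality on each ball gives
\begin{equation}\label{poincare}
\|Dw\|_{L^p(U)}\ge C^{-1}h^{-1}\|w\|_{L^p(U)}\ge C^{-1}\beta\,\|Df\|_{L^p}.
\end{equation}
For $p=1$ the same holds for $w\in BV(U)$, with the total variation on the left.

Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ such that
\begin{equation}\label{blocks}
\beta_j^p\ge4^{jp}\alpha_j,\qquad\text{where}\quad
\alpha_j=\sum_{n\in I_j}n^{2p/K-3},\quad\beta_j=\sum_{n\in I_j}\frac1n .
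\end{equation}
Sufficiently long blocks have this property. If $p<K$, the series $\sum n^{2p/K-3}$ converges. If $p=K$, then $\alpha_j=\beta_j$ and $p>1$. Given disjoint sets $U_j$, to be specified below, we choose combs $f_j$ in $U_j$ with
\begin{equation}\label{combs}
\alpha_j\|Df_j\|_{L^p}^p=2^{-j},\qquad a_n(y):=n^{2/K}f_j(y)\le1\quad\text{for }n\in I_j .
\end{equation}
Then
\begin{equation}\label{sums}
\sum_nn^{-3}\|Da_n\|_{L^p}^p=1,\qquad\sum_{n\in I_j}a_n(y)\,n^{-1-2/K}=\beta_jf_j(y).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-sharp} ii)]
Let $k=d-1\ge p$, and write points of $\bR^d$ as $(z,y)\in\bR\times\bR^k$. The factor process is $(z_t,y)$. Choose radii $r_j\in(0,1]$ with
\[
r_{j+1}\le r_j/4,\qquad r_j^k\max_{n\in I_j}\|\Pi_n'\|_{L^\infty}^p\le1 .
\]
Let $U_j=\{r_j/4<|y|<r_j/2\}$, and define
\[
\eta_t(z,y)=1+(K^2-1)\,\Pi_n(z)\,\varphi(y/r_j)\,\big(1-a_n(y)\big),\qquad t\in J_n,\ n\in I_j .
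\]
We have $\theta(z,y)\le(1+z^2)^{-1}$, and $\nu(\Pi_n>0)\le1/n$ by \eqref{nu}. Differentiating each of the three factors in turn, we get, for $t\in J_n$ and $n\in I_j$,
\[
\|D\eta_t\|_p^p\le C\Big(1+\frac{r_j^{k-p}}n+\frac{\|Da_n\|_{L^p}^p}n\Big).
\]
Since $k\ge p$ and $|J_n|\le n^{-2}$, \eqref{sums} shows that $[D\eta]_{0,p}<\infty$.

Fix $z$ and $j$, and put $N=1+\max I_j$. Let $\eta^{(j)}_t$ equal $\bar\eta_t(z_t)$ for $t<t_N$ and $1$ afterwards, and let $Y_0^{(j)}$ be its value. For $y\in U_j$ we have $\varphi(y/r_i)=1$ if $i\le j$ and $\varphi(y/r_i)=0$ if $i>j$. Moreover, $a_n(y)=0$ unless $n\in I_j$. Therefore
\[
\eta_t^{(j)}-\eta_t(z_t,y)=(K^2-1)\sum_{n\in I_j}1_{J_n}(t)\,\Pi_n(z_t)\,a_n(y),\qquad y\in U_j .
\]
Consequently, the function $w(y)=Y_0^{(j)}-u_0(z,y)$ on $U_j$ vanishes wherever $f_j$ does. By \eqref{Omega}, \eqref{gain} and \eqref{sums}, it satisfies $w\ge C^{-1}\beta_jf_j$.

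If $u_0(z,\cdot)$ belonged to $H^{1,p}(\{|y|<1\})$, then \eqref{poincare}--\eqref{combs} would give
\[
\int_{U_j}|D_yu_0(z,y)|^p\,dy\ge C^{-1}\beta_j^p\,2^{-j}/\alpha_j\ge C^{-1}2^j\quad\text{for all }j,
\]
which is impossible. As this holds for every $z$, we conclude that $u_0\notin H^{1,p}_{loc}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp} iii)]
Now $k=d=1$, and the factor $y$ is constant in time. The process $z_t$, started at $0$, becomes part of the random coefficient
\begin{equation}\label{random}
\eta_t(y)=1+(K^2-1)\,\Pi_n(z_t)\,\big(1-1_{\Omega_n}a_n(y)\big),\qquad t\in J_n .
\end{equation}
Let $\bar Y_0$ be the value for the impact $\bar\eta_t(z_t)$, and put $w=\bar Y_0-u_0$. For any smooth functions $a_n$ with values in $[0,1]$, \eqref{Omega} and \eqref{gain} give
\begin{equation}\label{both}
[D\eta]_{0,p}^p\le C\sum_nn^{-3}\|a_n'\|_{L^p}^p,\qquad
w(y)\ge C^{-1}\sum_na_n(y)\,n^{-1-2/K}.
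\end{equation}
Also, $w(y)=0$ whenever all the $a_n(y)$ vanish.

Take $U_j=(2^{-j},2^{1-j})$ and $a_n$ as in \eqref{combs}. Then $[D\eta]_{0,p}<\infty$ by \eqref{sums}. By \eqref{poincare} with exponent $1$, the total variation of $u_0$ on $U_j$ is at least
\[
C^{-1}\beta_j\|f_j'\|_{L^1}\ge C^{-1}\beta_j|U_j|^{1-1/p}\|f_j'\|_{L^p}\ge C^{-1}2^j .
\]
Thus $u_0\notin BV_{loc}(\bR)$.

To obtain \eqref{frac} for $p<K$, we choose the $a_n$ in \eqref{random} differently. Let $U_j\subset(0,2)$ be disjoint intervals of length $j^{-2}$, and let $h_j=4^{-j/p}$. For large $j$, choose points $y_i$ spaced $4h_j$ apart such that the intervals $[y_i-h_j,y_i+3h_j]$ lie in $U_j$ and cover at least half of it. Put $f_j=\sum_i\varphi((\cdot-y_i)/h_j)$. For the finitely many remaining $j$, put $f_j=0$. Set $a_n=f_j$ for $2^{j-1}\le n<2^j$.

Since $\|f_j'\|_{L^p}^p\le Cj^{-2}4^j$, the first bound in \eqref{both} gives $[D\eta]^p_{0,p}\le C\sum_jj^{-2}<\infty$. If $|y-y_i|\le h_j/2$, the second gives
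\[
w(y)\ge C^{-1}4^{-j/K}=C^{-1}h_j^{p/K},
\]
whereas $w(y+2h_j)=0$. These points $y$ form a set of measure at least $j^{-2}/8$. This proves \eqref{frac} for $h=2h_j$. Since $p/K<1$, \eqref{frac} again excludes $u_0\in BV_{loc}(\bR)$.
\end{proof}

\begin{rmk}
The loss of regularity is not confined to a single time. Place the construction of ii) or iii) on $[\tau,T]$, using the increments of $W$ after $\tau$. Before $\tau$, set $\sigma=0$ and $\eta=\kappa$. Then $u_\tau$ is deterministic, and $1/u_t=1/u_\tau+(\tau-t)/\kappa$ for $t\le\tau$. So $u_t$ is a bi-Lipschitz function of $u_\tau$, and it is equally irregular. In particular, for $2\le p\le K$ the value function need not lie in the class of Definition \ref{def}. The condition $p>K$ in Theorem \ref{thm-grad} iii) is therefore sharp as well.
\end{rmk}

\appendix
\section{Auxiliary results}

\subsection{The singular BSDE}

The following lemma is essentially contained in \cite{AJK,GHQ,KP}. We recall the argument because Section 3 needs the exact form of the lower bound.

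\begin{lem}\label{lem-bsde}
For every cost process, \eqref{bsde} has a solution that satisfies \eqref{bounds}, with $Z$ square integrable on $\Omega\times[0,\tau]$ for each $\tau<T$. The minimal cost from $(t,x)$ is $Y_tx^2$. It is attained by
\[
\xi_s^*=\frac{Y_sx_s^*}{\eta_s},\qquad\rho_s^*(z)=\frac{Y_sx_{s-}^*}{\gamma_s(z)+Y_s},
\]
and the optimal rate is unique. Moreover, $|x_s^*|\le|x|X_{t,s}$, with $X$ as in \eqref{XV}. If $\mu=0$, then $x_s^*=xX_{t,s}$.
\end{lem}

\begin{proof}
Let $Y^N$ solve \eqref{bsde} with terminal value $N$, where the argument of $F$ is truncated to a large compact subinterval of $(0,\infty)$. We have $-r^2/\eta-\bar\mu r\le F(r;c)\le L-r^2/L$. Comparison with the corresponding ordinary differential equations gives
\[
\big(e^{\bar\mu(T-s)}/N+LH_s\big)^{-1}\le Y_s^N\le\min\{N+LT,\ L\coth(T-s)\},
\]
so the truncation is inactive. On $[T_0,T]$, the term $LH_s$ may be replaced by $H_s/\kappa$. The sequence $Y^N$ increases, and its limit $Y$ satisfies \eqref{bounds}. By stability of Lipschitz BSDEs, $Y$ solves \eqref{bsde} on each interval $[0,\tau]$.

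Take any control with finite cost. By It\^o's formula, the sum of $Y_s^Nx_s^2$ and the cost accrued up to time $s$ has drift
\[
\eta\Big(\xi-\frac{Y^Nx}\eta\Big)^2+\int_\cZ(\gamma+Y^N)\Big(\rho-\frac{Y^Nx}{\gamma+Y^N}\Big)^2d\mu\ \ge0 ,
\]
with the convention $\infty\cdot0=0$. This sum is dominated by an integrable random variable, and $x_T=0$. Hence the expected cost is at least $Y_t^Nx^2$ for every $N$, and so at least $Y_tx^2$.

For the feedback control, the same computation with $Y$ in place of $Y^N$ gives a nonnegative local martingale on $[t,T)$. Its expected cost is therefore at most $Y_tx^2$. Each jump multiplies $x^*$ by a number in $[0,1]$, so $|x_s^*|\le|x|X_{t,s}$. By \eqref{bounds}, this tends to $0$ as $s\uparrow T$. The feedback control is thus admissible and optimal. Uniqueness of the rate follows from strict convexity of the cost in $\xi$.
\end{proof}

\subsection{An estimate for the stochastic flow}

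The next lemma is a variant of the equivalence of norms used by Bally and Matoussi \cite{BM}. Here the integrand may be correlated with the flow, which is why we need an exponent larger than one.

\begin{lem}\label{lem-flow}
Assume (A.1). For $r>1$, $t\le s\le T$ and every $\sF_T\otimes\cB(\bR^d)$-measurable $f\ge0$,
\[
E\int_{\bR^d}\big(E_tf(y_s^{t,y})\big)^r\theta(y)\,dy\le C\,E\int_{\bR^d}f(y)^r\,\theta(y)\,dy .
\]
\end{lem}

\begin{proof}
Suppose first that $b$ and $\sigma$ have bounded derivatives of all orders in $y$. Then $y\mapsto y_s^{t,y}$ is a.s.\ a diffeomorphism \cite[Section 4.6]{Ku}. Consider the positive process
\[
\Xi_s=\det(D_yy_s^{t,y})\,\theta(y_s^{t,y})/\theta(y).
\]
It starts at $1$ and solves a scalar linear SDE. The coefficients of this SDE involve only $b,\sigma,Db,D\sigma,D\theta/\theta$ and $D^2\theta/\theta$, so they are bounded by $C$. By H\"older's inequality,
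\[
\big(E_tf(y_s^{t,y})\big)^r\le E_t\big[f(y_s^{t,y})^r\,\Xi_s\big]\,\big(E_t\Xi_s^{-1/(r-1)}\big)^{r-1}
\le C\,E_t\big[f(y_s^{t,y})^r\,\Xi_s\big].
\]
Now integrate against $\theta\,dy\,d\bP$ and change variables pathwise.

Under (A.1) alone, mollify $b$ and $\sigma$. The corresponding solutions converge in probability, so the estimate persists for bounded $f$ that are continuous in $y$. Such functions are dense in $L^1$ of any finite measure on $\Omega\times\bR^d$. We apply this to the sum of $\bP\otimes\theta\,dy$ and its image under $(\omega,y)\mapsto(\omega,y_s^{t,y})$. After truncation of the approximants, this gives the estimate for bounded measurable $f$. Monotone convergence completes the proof.
\end{proof}

\subsection{Degenerate BSPDEs with finite terminal value}

We use the following result of Du and Zhang \cite{DZ}, in the form given in \cite[Theorem A.1]{HQZ}. It is needed only for Theorem \ref{thm-grad} iii).

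\begin{thm}\label{thm-DZ}
Let $b,\sigma,\varrho$ be bounded predictable fields with $Db,D\varrho,D\sigma,D^2\sigma$ bounded. Let $f(t,y,v)$ be predictable and differentiable in $y$ and $v$, with $f$ and $\partial_yf$ uniformly Lipschitz in $v$. Suppose that
\[
f(\cdot,\cdot,0)\in L^r(\Omega\times[0,\tau];H^{1,r}),\qquad\Theta\in L^r(\Omega,\sF_\tau;H^{1,r})
\]
for $r=2$ and for some $r>2d+2$. Then the equation
\[
-dv_t=\big[\cL_tv_t+\tr(D\zeta_t\sigma_t^*)+\varrho_t^*(\zeta_t+\sigma_t^*Dv_t)+f(t,y,v_t)\big]dt-\zeta_t\,dW_t,
\qquad v_\tau=\Theta,
\]
has a solution with $E\sup_t\|v_t\|^r_{H^{1,r}}<\infty$ for both values of $r$, and with $\zeta+\sigma^*Dv\in L^2(\Omega\times[0,\tau];H^{1,2})$. The field $v$ is a.s.\ continuous in $(t,y)$. The process $Y_s=v_s(y_s^{t,y})$ solves
\[
-dY_s=\big[\varrho_s^*(y_s^{t,y})Z_s+f(s,y_s^{t,y},Y_s)\big]ds-Z_s\,dW_s,\qquad Y_\tau=\Theta(y_\tau^{t,y}).
\]
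\end{thm}

\end{document}
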